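\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Sw}{\mathcal{S}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\bd}[1]{\langle #1\rangle_{\partial}}

\begin{document}

\title{A Message Relayed by Many Nodes on the Circle}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Independent walkers move with speed $v$ on a circle of circumference $N$ and reverse direction at rate $r$. A message rides on one of them, and leaves a counter-clockwise carrier for any clockwise walker it meets. Cheliotis, Kontoyiannis, Loulakis and Toumpis computed its long-term speed and jump rate for two walkers. We treat any number $m\ge2$ of walkers. For all parameter values, the speed is within a factor $36$ of $2mv^2/(2mv+rN)$, and the jump rate is exactly $r/v$ times the speed. For fixed $m$ and $rN/v\to\infty$, the speed is asymptotic to $\kappa_mv^2/(rN)$, where $\kappa_m$ comes from a boundary value problem on a simplex. We show that $\kappa_3=\sqrt3$ and that $(m+1)/4\le\kappa_m\le(3m-1)/4$. For fixed $N,v,r$ and $m\to\infty$, the speed falls short of $v$ by $(2+o(1))rN/m$. The relation between speed and jump rate, and the long-circle asymptotics, are also proved for the discrete-time model.
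\end{abstract}

\section{Introduction}

Suppose that $m$ mobile nodes patrol a closed track, turning back at random times, and that a single message has to travel along the track in the clockwise direction. A node heading the wrong way hands the message to the first node it meets that is heading the right way. How much faster does the message go when nodes are added? How many nodes are needed before it moves at a speed comparable to theirs, and what does this cost in transmissions?

This idealized delay-tolerant network was introduced by Cheliotis, Kontoyiannis, Loulakis and Toumpis \cite{CKLT}, in a discrete and in a continuous version. They formulated both for general $m$ and solved them for $m=2$. On a continuous circle of circumference $N$, with node speed $v$ and reversal rate $r$, the long-term speed of the message is then
\begin{equation}\label{two}
s=\frac{v^2}{2v+rN}.
\end{equation}
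On a discrete circle with an odd number $N$ of sites and reversal probability $\epsilon$, it is $(1-\epsilon)/[2(1+\epsilon(N-2))]$. Their proofs use the fact that the system regenerates when the two nodes separate, which fails as soon as there is a third node. We know of no earlier analysis of the speed in these models for $m\ge3$.

In this work $m$ is arbitrary. Our main result, Theorem~\ref{thm:C}, states that in the continuous model
$$\frac{mv^2}{36mv+12rN}\le s\le\frac{2mv^2}{2mv+rN}$$
for all values of the parameters. It also gives the exact asymptotics in two regimes. For fixed $m$ and $rN/v\to\infty$, we have $s\sim\kappa_mv^2/(rN)$, and for fixed $N,v,r$ and $m\to\infty$, we have $v-s\sim2rN/m$. The constant $\kappa_m$ is of order $m$, and $\kappa_3=\sqrt3$ (Theorem~\ref{thm:kappa}). So, on a long circle, three nodes are asymptotically $\sqrt3$ times as fast as two. The same constants govern long discrete circles (Theorem~\ref{thm:D}). In both models the ratio of cost to speed found in \cite{CKLT} holds exactly for every $m$. We do not obtain a closed form for $s$ at finite $N$ when $m\ge3$, or for $\kappa_m$ when $m\ge4$.

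The main difficulty is the lower bound. The message is held up by large gaps between nodes, and its position is strongly correlated with those gaps. We control this through three quadratic identities for the stationary law of a deliberately slowed message. One of them pairs this law with its time reversal through an antisymmetric matrix. The proofs are in Section~\ref{s:proofs}, with two technical lemmas left to the Appendix.

For more realistic networks, approximations of packet speed and cost are developed in \cite{CTVK}, and upper bounds on propagation speed in \cite{JMR}. The message can also be viewed as the front of an infection among moving particles. For infinitely many simple random walks, linear growth of the infected region was proved by Kesten and Sidoravicius \cite{KS} using multiscale arguments, and the fluctuations of the one-dimensional front are studied in \cite{BR}. That the front speed in one dimension should be proportional to the density, when this is low, is a known heuristic \cite{Panja,GN}. Gaudilli\`ere and Nardi \cite{GN} prove an upper bound of that order when healthy particles do not move, and indicate how to extend it. Closest to our setting, Huq and Pra{\l}at \cite{HP} determine the time needed to inform $m$ simple random walkers on a cycle of length $N$, which for $m\le N$ is $N^2/m$ up to lower-order factors. These works concern other models, and our estimates lose no logarithmic factors.

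Several of our tools are borrowed. Relabelling crossing particles by rank goes back at least to Harris \cite{Harris}. The potential in our upper bound is the one used for exponential weights \cite{CBL}. Splitting a density into even and odd parts in the velocity is standard in transport theory. The evaluation of $\kappa_3$ adapts the planar duality of Keller \cite{Keller} and Dykhne \cite{Dykhne}.

\section{Models and Problem Statement}

In both models there are $m\ge2$ independent walkers, with positions $X_t(j)$ and directions $D_t(j)=\pm1$, where $+1$ means clockwise. The carrier of the message is $I_t$, and $M_t$ counts the changes of carrier up to time $t$.

\subsection{Random walk on the discrete circle}

Let $N\ge3$ be odd and $\epsilon\in(0,1)$. In one time step, every walker on $\mathbb Z/N\mathbb Z$ moves one site in its current direction, and then reverses with probability $\epsilon$. If the carrier now points counter-clockwise and shares its site with walkers pointing clockwise, one of these, chosen uniformly, takes the message. The speed and the cost are
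$$s=\lim_{n\to\infty}\frac1n\sum_{t<n}D_t(I_t),\qquad c=\lim_{n\to\infty}\frac{M_n}{n}.$$

\subsection{Continuous motion on the circle}

Let $N,v,r>0$. Each walker moves on $\mathbb R/N\mathbb Z$ with velocity $vD_t(j)$ and reverses at the times of a Poisson process of rate $r$. The message is handed over by the same rule, and
$$s=\lim_{t\to\infty}\frac vt\int_0^tD_u(I_u)\,du,\qquad c=\lim_{t\to\infty}\frac{M_t}{t}.$$
By scaling, $s/v$ depends only on $m$ and $\alpha:=rN/v$. Besides (\ref{two}), we use the following facts from \cite[Section~2]{CKLT}.

\begin{proposition}\label{prop:erg}
In both models, $(X_t,D_t,I_t)$ has a unique invariant law, under which the positions and directions are independent and uniform. Time averages of bounded functions converge a.s.\ to their invariant means, from every initial state. In the continuous model, convergence to equilibrium in total variation is exponentially fast, uniformly in the initial state.
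\end{proposition}

In particular, $s$ exists a.s.\ and does not depend on the initial state.

\subsection{A boundary value problem}

Read indices modulo $m$. Let $\Delta=\{g\in[0,\infty)^m:\sum_kg_k=1\}$, with faces $F_k=\{g_k=0\}$, and write $\av{\cdot}$ for the uniform average. We think of $g_k=x_{k+1}-x_k$ as the gaps between consecutive walkers, so that moving the $j$th walker corresponds to the derivative $\partial_j=\partial/\partial g_{j-1}-\partial/\partial g_j$. For $P,f$ in the Sobolev space $H^1(\Delta)^m$, put
$$\En(P,f)=\sum_{j,k}\av{\partial_jP_k\,\partial_jf_k}.$$
Call $f$ \emph{admissible} if $f_k=f_{k+1}$ on $F_k$ for every $k$. We seek $P\in H^1(\Delta)^m$ such that
\begin{equation}\label{bvp}
\sum_kP_k=1,\qquad P_k=0\text{ on }F_k,\qquad\En(P,f)=0\text{ for all admissible }f.
\end{equation}

\begin{theorem}\label{thm:kappa}
For each $m\ge2$, problem (\ref{bvp}) has exactly one solution. The constants $\kappa_m:=\frac14\En(P,P)$ satisfy
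$$\kappa_2=1,\qquad\kappa_3=\sqrt3,\qquad\frac{m+1}4\le\kappa_m\le\frac{3m-1}4.$$
\end{theorem}

\section{Results: Speed and Cost with $m\ge2$ walkers}

\subsection{The discrete circle}

\begin{theorem}[Message speed]\label{thm:D}
Fix $m\ge2$ and $\epsilon\in(0,1)$. As $N\to\infty$ through odd values,
$$s\sim\kappa_m\,\frac{1-\epsilon}{2\epsilon N}.$$
\end{theorem}

For $m=2$ this agrees with the formula of \cite{CKLT}.

\begin{theorem}[Transmission cost]\label{thm:Dcost}
For all $m,N,\epsilon$ and any initial state, $c=\epsilon s$ a.s.
\end{theorem}

\subsection{The continuous circle}

\begin{theorem}[Message speed]\label{thm:C}
\begin{itemize}
\item[$(i)$] For all $m\ge2$ and all $N,v,r>0$,
$$\frac{mv^2}{36mv+12rN}\le s\le\frac{2mv^2}{2mv+rN}.$$
\item[$(ii)$] For fixed $m\ge2$, as $rN/v\to\infty$,
$$s\sim\kappa_m\frac{v^2}{rN}.$$
\item[$(iii)$] For fixed $N,v,r$, as $m\to\infty$,
$$v-s=\frac{2rN}{m}\Big(1+O\Big(\frac1{\log m}\Big)\Big).$$
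\end{itemize}
\end{theorem}

The ratio of the two bounds in $(i)$ is at most $36$. Thus the speed is of order $mv^2/(rN)$ until there is about one walker per mean run length $v/r$, and of order $v$ from then on. The theorem also describes the direction of the message, which in equilibrium is clockwise with probability $(s+v)/(2v)$.

The regime $\alpha\to0$ is elementary. If no walker has reversed during the last $N/(2v)$ time units, the message moves counter-clockwise only if all the walkers do. Hence $0\le1-2^{1-m}-s/v\le m\alpha$.

\begin{theorem}[Transmission cost]\label{thm:Ccost}
For all $m,N,v,r$ and any initial state, $c=(r/v)s$ a.s.
\end{theorem}

\noindent{\bf Speed vs.\ cost.} The net distance gained per transmission is $1/\epsilon$ in the discrete model and $v/r$ in the continuous one, whatever the number of walkers. Extra walkers therefore add nothing to the cost per unit distance. Each part of Theorem~\ref{thm:C} also gives an estimate for $c$. For example, $c\sim\sqrt3\,v/N$ for three walkers as $\alpha\to\infty$.

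\section{Proofs}\label{s:proofs}

\subsection{Cost and ranks}

\begin{proof}[Proof of Theorems~\ref{thm:Dcost} and~\ref{thm:Ccost}]
The direction of the message changes when its carrier reverses, and it increases by $2$ at each handover. Therefore, in the respective models,
$$D_n(I_n)+2\epsilon\sum_{t<n}D_t(I_t)-2M_n\qquad\text{and}\qquad D_t(I_t)+2r\int_0^tD_u(I_u)\,du-2M_t$$
are martingales. The first has bounded increments, and the second has predictable quadratic variation $4rt$. Both grow sublinearly a.s., which gives the claims.
\end{proof}

Next we unroll the circle. In the continuous model, let $L=N$ and replace each walker by its copies on $\mathbb R$, spaced $L$ apart. In the discrete model, let $L=2N$, lift the initial positions to even integers (possible since $N$ is odd), take copies spaced $L$ apart, and interpolate linearly in time. All copies then have the same parity at integer times. So two walkers share a site exactly when two of their copies coincide, and copies do not cross between integer times.

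List the copies in increasing order as $x_k(t)$, $k\in\mathbb Z$, with each $x_k$ continuous and $x_{k+m}=x_k+L$. The message leaves a meeting clockwise whenever one of the walkers present does. Its lifted position is therefore $x_{K_t}(t)$, where the \emph{rank} $K_t$ goes up by one whenever $x_K=x_{K+1}$, and is otherwise constant. This has three consequences.
\begin{itemize}
\item[(a)] Two messages driven by the same walkers keep their order, and $K_t+m$ obeys the same rule as $K_t$.
\item[(b)] No copy overtakes the message. A message that uses only some of the walkers cannot overtake it either, so $s$ is nondecreasing in $m$.
\item[(c)] The quantity $x_k(t)-kL/m$ stays within a bounded distance of the average displacement of the walkers, which has mean zero in equilibrium. So in equilibrium the rank increases at mean rate $\lambda=ms/L$.
\end{itemize}

\subsection{The continuous circle: uniform bounds}

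In the continuous model we take $v=1$ from now on, put $A=rN/m$, and start the walkers in equilibrium. Almost surely, only one pair of walkers meets at a time. Let $d_k$ be the direction of $x_k$, and let $g_k=x_{k+1}-x_k$.

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:C}$(i)$]
Set
$$\zeta=1+\frac2A,\qquad\theta=\frac{r(\zeta^2-1)}{2\zeta},\qquad\Lambda=\frac{r(\zeta-1)^2}{2\zeta},$$
and let $\varphi(1)=\zeta$, $\varphi(-1)=1$. Then $\theta d\varphi(d)+r(\varphi(-d)-\varphi(d))=\Lambda\varphi(d)$ for $d=\pm1$. Consider
$$Z_t=\sum_{k\le K_t}\varphi(d_k)e^{\theta x_k}.$$
Motion and reversals give $Z$ the drift $\Lambda Z$, so by concavity they give $\log Z$ a drift of at most $\Lambda$. A meeting changes $Z$ only if the rank increases. In that case a counter-clockwise copy joins the sum at the position of a clockwise one, so $\log Z$ increases by at most $1/\zeta$.

Since $\log Z_t-\theta x_{K_t}(t)$ is bounded, taking expectations and letting $t\to\infty$ gives $\theta s\le\Lambda+\lambda/\zeta$. By (c), $\lambda=rs/A=rs(\zeta-1)/2$. Substituting, we get $s\le(\zeta-1)/\zeta=2/(2+A)$.
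\end{proof}

For the lower bound we need the stationary equations. If the origin of the ranks is chosen uniformly among the walkers, $(g,d)$ is a stationary Markov process with the uniform law on $N\Delta\times\{\pm1\}^m$. We write $\av{\cdot}$ for this average too. Away from the faces the generator is $\T+r\Sw$, where
$$\T f=\sum_jd_j\partial_jf,\qquad\Sw f=\sum_j(f\circ\sigma_j-f),$$
and $\sigma_j$ changes the sign of $d_j$. On reaching $C_k=\{g_k=0,\ d_k=1,\ d_{k+1}=-1\}$, the process exchanges $d_k$ and $d_{k+1}$. Let $\mu_k$ be the uniform measure on $C_k$ with mass $(m-1)/(2N)$, and put $\bd{h}=\sum_k\int_{C_k}h\,d\mu_k$.

Let $\mathcal W$ be the algebra of bounded measurable $f$ for which $\T f$, as a distribution in the interior, is bounded. Such an $f$ is Lipschitz along almost every line of the flow. So it has limits $f^-$ just before, and $f^+$ just after, almost every collision in $C_k$. Integration along these lines gives Green's formula,
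\begin{equation}\label{green}
\av{\T f}=\bd{f^--f^+}.
\end{equation}

For $\eta\in(0,1]$, an \emph{$\eta$-message} is one whose rank goes up with probability $\eta$, independently, each time the gap in front of it closes. The next lemma is proved in the Appendix.

\begin{lemma}\label{lem:stat}
There is a stationary $\eta$-message. Let $p_k(g,d)$ be the conditional probability that its rank is $k$ modulo $m$. Then $p_k\in\mathcal W$ and $\T p_k=r\Sw p_k$. On $C_k$, writing $a=p_k^-$ and $b=p_{k+1}^-$, we have
$$p_k^+=(1-\eta)a,\qquad p_{k+1}^+=b+\eta a,\qquad p_l^+=p_l^-\quad(l\ne k,k+1).$$
Its mean speed $s_\eta=\sum_k\av{d_kp_k}$ satisfies $ms_\eta/N=\eta\bd{a}$ and $s_\eta\le s_1=s$.
\end{lemma}

Expanding functions of $(g,d)$ as $f=\sum_B\hat f(B)\prod_{j\in B}d_j$, over sets $B$ of indices, we define
$$\D(f)=-\av{f\Sw f}=\sum_B2|B|\av{\hat f(B)^2},\qquad\D=\sum_k\D(p_k).$$
We also use the $m\times m$ matrix $H$ with $H_{kk}=0$ and $H_{k,k+j}=1-2j/m$ for $1\le j<m$. It is antisymmetric, and subtracting consecutive rows shows that
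\begin{equation}\label{H}
(Hy)_k-(Hy)_{k+1}=y_k+y_{k+1}-\frac2m\sum_ly_l.
\end{equation}
The central step is the following estimate, whose constants do not depend on $m$.

\begin{lemma}\label{lem:energy}
Let $z=b-(1-\eta)a$. Then $r\D=\eta\bd{az}$. If $\eta=1/2$, then $m\D\le3.8\,s_\eta/A$.
\end{lemma}

\begin{proof}
Apply (\ref{green}) to $|p|^2=\sum_kp_k^2$. The left side is $-2r\D$, and $|p^+|^2-|p^-|^2=2\eta az$. This proves the first claim.

Let $\check f(g,d)=f(g,-d)$, so that $\T\check p_k=-r\Sw\check p_k$. For a function $h$ on $C_k$, let $h'$ be its value after reversing all directions other than $d_k,d_{k+1}$. This involution preserves $\mu_k$. Reversing all directions turns an incoming state into an outgoing one, and so
$$\check f^-=(f^+)',\qquad\check f^+=(f^-)'.$$

Next apply (\ref{green}) to $\check p\cdot Hp$. The left side vanishes because $\Sw$ is symmetric. On $C_k$ we have $p^+=p^--\eta aw$, where $w$ has entries $1,-1$ in places $k,k+1$ and zeros elsewhere. By the antisymmetry of $H$, the boundary integrand is
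$$(p^+)'\cdot Hp^--(p^-)'\cdot Hp^+=-\eta a'\,w\cdot Hp^--\eta a\,w\cdot H(p^-)'.$$
The last two terms have equal integrals, and $w\cdot Hp^-=a+b-2/m$ by (\ref{H}). Hence
$$\eta\bd{a'(a+b)}=\frac{2\eta}m\bd{a}=\frac{2s_\eta}N.$$
Since $z\le a+b$ and $a'\ge0$, the first claim now gives
\begin{equation}\label{cross}
r\D=\eta\bd{a'z}+\eta\bd{(a-a')z}\le\frac{2s_\eta}N+\frac\eta2\bd{(a-a')(z-z')}.
\end{equation}

To bound the last term, apply (\ref{green}) to $\sum_kd_ku_k^2$, where $u_k=p_k-\check p_k$. Put $q_k=p_k+\check p_k$, so that $\T u_k=r\Sw q_k$ and $\D(u_k)+\D(q_k)=4\D(p_k)$. As $u_k$ is odd in $d$, its expansion has no constant term, so $\D(d_ku_k)\le2\D(u_k)$. By the Cauchy--Schwarz inequality for $\D$,
$$\Big|\sum_k\av{\T(d_ku_k^2)}\Big|=2r\Big|\sum_k\av{d_ku_k\Sw q_k}\Big|\le2\sqrt2\,r\sum_k\sqrt{\D(u_k)\D(q_k)}\le4\sqrt2\,r\D.$$
On $C_k$ only the terms with indices $k$ and $k+1$ jump. Since $u^+=-(u^-)'$, the right side of (\ref{green}) is $2\bd{(u_k^-)^2-(u_{k+1}^-)^2}$, where
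$$u_k^-=a-(1-\eta)a',\qquad u_{k+1}^-=b-b'-\eta a'.$$
The sum of these two functions is $(z-z')+(2-\eta)(a-a')$, which is odd under the involution. The odd part of their difference is $-(z-z')$. Therefore
$$\bd{(z-z')^2}+(2-\eta)\bd{(a-a')(z-z')}\le2\sqrt2\,r\D.$$
For $\eta=1/2$, inserting this in (\ref{cross}) gives $(1-\sqrt2/3)\,r\D\le2s_\eta/N$. Finally, $2/(1-\sqrt2/3)<3.8$.
\end{proof}

The last step is the reason for slowing the message. With $\eta=1$, the bound on the error term in (\ref{cross}) would be $\sqrt2\,r\D$, which cannot be absorbed.

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:C}$(i)$]
Take $\eta=1/2$ and $f_k=g_{k-1}(d_k-3)$. The product $f_kp_k$ does not jump at any collision. Indeed, it vanishes on $C_{k-1}$, it equals $-2g_{k-1}a$ both before and after a collision in $C_k$, and other collisions affect neither factor. So (\ref{green}) gives $\av{p_k(\T+r\Sw)f_k}=0$, where
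$$(\T+r\Sw)f_k=(d_k-d_{k-1})(d_k-3)-2rg_{k-1}d_k.$$
Summing over $k$ and using $\sum_kp_k=1$, we obtain
$$1-(3+2A)s_\eta=\sum_k\big\langle p_k\big(d_{k-1}d_k-3d_{k-1}+2(rg_{k-1}-A)d_k\big)\big\rangle.$$
Each $rg_k$ has mean $A$ and variance $A^2(m-1)/(m+1)\le A^2$. The Cauchy--Schwarz inequality, applied to the three coefficients of $p_k$ that appear, and Lemma~\ref{lem:energy} give
$$\big(1-(3+2A)s_\eta\big)^2\le m\D\Big(\frac14+\frac92+2A^2\Big)\le s_\eta\Big(\frac{18.05}A+7.6A\Big).$$
Since $(1-y)^2\ge1-2y$ and $s\ge s_\eta\ge0$, it follows that $s>0$ and
\begin{equation}\label{lower}
\frac1s\le6+11.6A+\frac{18.05}A.
\end{equation}
If $A\ge1$, this is at most $36+12A$, as required.

If $A<1$ and $rN\ge2$, keep only $\lfloor rN\rfloor$ walkers. The new value of $A$ lies in $[1,3/2]$, where the right side of (\ref{lower}) is below $36$. By (b), $s\ge1/36$. If $rN<2$, then (b) and (\ref{two}) give $s>1/4$.
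\end{proof}

\subsection{The continuous circle: the constants $\kappa_m$}

\begin{proof}[Proof of Theorem~\ref{thm:C}$(ii)$ and of the first assertion of Theorem~\ref{thm:kappa}]
We begin with uniqueness. Let $V$ be the difference of two solutions of (\ref{bvp}). By (\ref{H}), $V+HV$ is admissible. Antisymmetry gives $0=\En(V,V+HV)=\En(V,V)$, so $V$ is constant, and it is zero by the boundary conditions.

Next let $P$ be any solution, and put $\xi_k=x_k-\frac1m\sum_{l=0}^{m-1}x_{k+l}$. This is a function of the gaps, with $\xi_k-\xi_{k+1}=1/m-g_k$ and $\partial_j\xi_k=\mathbb I_{\{j=k\}}-1/m$. By (\ref{H}), $P+HP+2\xi$ is admissible. Testing against it and using $\sum_j\partial_j=0$, we find
\begin{equation}\label{kappa}
\kappa_m=\frac14\En(P,P)=-\frac12\sum_k\av{\partial_kP_k}.
\end{equation}

Now take $N=1$, $\eta=1$ and $r=\alpha\to\infty$. Lemma~\ref{lem:energy} and part $(i)$ give
$$\alpha\D=\bd{ab}\le\bd{a}=ms\le2m^2/\alpha.$$
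So $p_k-\hat p_k(\emptyset)\to0$ in $L^2$, and the functions $J_{kj}=-2\alpha\,\hat p_k(\{j\})$ are bounded in $L^2$. Along a subsequence of any given sequence, $p_k$ converges weakly to a function $P_k$ of $g$ alone, and $J_{kj}$ converges weakly to some $J^*_{kj}$. Clearly $\sum_kP_k=1$.

For smooth $\phi=\phi(g)$ we have
$$\av{\T(\phi d_jp_k)}=\av{p_kd_j\T\phi}+\av{\phi J_{kj}}\longrightarrow\av{P_k\partial_j\phi}+\av{\phi J^*_{kj}}.$$
If $\phi$ vanishes on the boundary, the left side is zero by (\ref{green}). Thus $P_k\in H^1(\Delta)$ and $J^*_{kj}=\partial_jP_k$. If $j=k$ and $\phi$ vanishes on all faces except $F_k$, the left side equals $\int_{C_k}\phi a\,d\mu_k$, which tends to zero. Then $\av{\partial_k(\phi P_k)}=0$ for all such $\phi$, so $P_k$ has zero trace on $F_k$.

For smooth functions $f_k$ of $g$, formula (\ref{green}) applied to $\sum_kf_kp_k$ reads
$$\sum_{j,k}\av{\hat p_k(\{j\})\,\partial_jf_k}=\bd{a(f_k-f_{k+1})}.$$
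Both sides are continuous in the $H^1$ norm of $f$, so the identity holds on $H^1(\Delta)^m$. For admissible $f$ the right side is zero. Multiplying by $-2\alpha$ and passing to the limit gives $\En(P,f)=0$. Hence $P$ is the solution of (\ref{bvp}), and by (\ref{kappa}),
$$\alpha s=-\frac12\sum_k\av{J_{kk}}\longrightarrow\kappa_m.$$
The limit does not depend on the subsequence, which completes the proof.
\end{proof}

\begin{proof}[Proof of the remaining assertions of Theorem~\ref{thm:kappa}]
For $m=2$ the solution is $P_k=g_k$, so $\kappa_2=1$.

For general $m$, the function $g_{k+1}P_k$ vanishes on the two faces to which $\partial_{k+1}$ is not tangent. The same holds for $g_{k-1}P_k$ and $\partial_k$. Integrating by parts,
$$\sum_k\av{g_{k+1}\partial_{k+1}P_k}=1,\qquad-\sum_k\av{g_{k-1}\partial_kP_k}=1.$$
Since $\av{g_k^2}=2/(m(m+1))$, the first identity gives $\sum_k\av{(\partial_{k+1}P_k)^2}\ge(m+1)/2$. Let $y=2\kappa_m/m$. Project the vector $(-\partial_kP_k)_k$ on the orthogonal vectors $(1)_k$ and $(g_{k-1}-1/m)_k$. By (\ref{kappa}) and the second identity, the inner products are $my$ and $1-y$. Thus
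$$2my=\En(P,P)\ge\frac{m+1}2+my^2+\frac{m(m+1)}{m-1}(1-y)^2.$$
This rearranges to $|1-y|\le(m-1)/(2m)$, that is, $|\kappa_m-m/2|\le(m-1)/4$.

Finally let $m=3$. View $\Delta$ as an equilateral triangle in the plane $\{x_1+x_2+x_3=0\}$, and let $e_j$ be the orthogonal projection of the $j$th coordinate vector on this plane. Then $\partial_j=e_j\cdot\nabla$, $\nabla g_k=e_{k+1}-e_k$, and $\En(P,f)=\sum_k\av{\nabla P_k\cdot\nabla f_k}$. We write $\wedge$ for the determinant of two plane vectors. The following lemma is proved in the Appendix.

\begin{lemma}\label{lem:tri}
Let $m=3$, and let $W\in H^1(\Delta)^3$ satisfy $W_k=0$ on $F_k$ and $\sum_kW_k=\omega$, a constant. Then
$$\av{\nabla W_1\wedge\nabla W_2}=\omega^2\,\nabla g_1\wedge\nabla g_2,\qquad\Big|\sum_k\av{e_{k-1}\wedge\nabla W_k}\Big|=2\sqrt3\,|\omega|.$$
\end{lemma}

A vector whose only nonzero component is $f_k$ is admissible if $f_k$ vanishes on $F_{k-1}\cup F_k$. So $\nabla P_k$ is divergence-free, with zero normal component on $F_{k+1}$. It therefore has a conjugate $Q_k\in H^1(\Delta)$, whose gradient is $\nabla P_k$ rotated by $\pi/2$, and which is constant on $F_{k+1}$. Choose this constant to be zero.

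Now $W_k=Q_{k-1}$ satisfies the assumptions of the lemma for some $\omega$, because $\sum_k\nabla P_k=0$. Moreover,
$$\nabla W_1\wedge\nabla W_2=\nabla P_3\wedge\nabla P_1=\nabla P_1\wedge\nabla P_2.$$
Applying the first formula of the lemma to both $W$ and $P$ shows that $\omega^2=1$. Since $e_k\wedge\nabla Q_k=\partial_kP_k$, the second formula and (\ref{kappa}) give $2\kappa_3=2\sqrt3$.
\end{proof}

\subsection{The continuous circle: many walkers}

\begin{proof}[Proof of Theorem~\ref{thm:C}$(iii)$]
Constants here may depend on $N$ and $r$. Put $\ell=\log m$, $T_0=\ell^2$ and $T_1=\ell^4$.

Call $t-x$ the \emph{lag} of a point $x$ at time $t$. During a clockwise run a walker has constant lag, and otherwise its lag grows at rate $2$. A \emph{probe} is a point that follows a clockwise run whenever it is on one, and otherwise moves counter-clockwise at unit speed. Probes that meet stay together, so probes keep their order. The message is a probe, and in equilibrium its lag $U_t$ grows at mean rate $1-s$.

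We first need a crude bound. Let $h=C_0\ell/m$. Divide $[0,2T_1]$ into windows of length $2h$, and the circle of lags into arcs with lengths in $[h,2h]$. For large $m$, a given walker runs clockwise throughout a given window, with its lag in a given arc, with probability at least $h/(3N)$. If $C_0$ is large, a union bound shows that every window--arc pair contains such a walker, except with probability $O(m^{-2})$. No probe can then move counter-clockwise throughout a window, so each counter-clockwise spell adds at most $8h$ to its lag.

New spells begin at rate at most $r$. By the Poisson tail bound, there is a $C_1$ such that the message, or a probe started at a fixed point, gains lag at most $\beta=C_1\ell^3/m$ in time $T_0$, and at most $\delta=C_1\ell^5/m$ in time $T_1$, except with probability $O(m^{-2})$. The gain in time $t$ never exceeds $2t$, so the exceptional events contribute $o(1/m)$ to the expectations below.

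Let $\Gamma$ be the mean lag gained in time $T_1$ by a probe started at a fixed point, with the walkers in equilibrium. Start two probes at time $T_0$, with lags $U_0$ and $U_0+\beta$. Apart from an exceptional event, they enclose the message. Given the state at time $0$, the joint law of the walkers at time $T_0$ is within $O(me^{-c_0T_0})$ of uniform in total variation, for some $c_0>0$, by Proposition~\ref{prop:erg} applied to each walker. So both probes have mean gain $\Gamma+o(1/m)$, and
\begin{equation}\label{probe}
(1-s)(T_0+T_1)=\Gamma+O(\ell^3/m).
\end{equation}

It remains to compute $\Gamma$, for a probe starting from lag $0$ at time $0$. Its gain, capped at $\delta$, is a function of the clockwise runs during $[0,T_1]$ whose lags lie in $[0,\delta]$ modulo $N$. For one walker, runs present at time $0$ have intensity $1/(2N)$ per unit lag, and new runs appear with intensity $r/(2N)$ per unit lag and time. Their durations are exponential with rate $r$. The number $n$ of these runs thus has mean $O(\delta T_1)$.

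The walker's lag crosses the strip $O(T_1)$ times, and each crossing includes at most $\delta/2$ units of counter-clockwise motion. So after any one such run, the expected number of further ones is $O(\delta T_1)$, and $E[n(n-1)]=O(\delta^2T_1^2)$. Comparing configurations with at most one run, we see that the runs of this walker are within $O(\delta^2T_1^2)$, in total variation, of a Poisson process with the same intensity. The runs of all $m$ walkers may therefore be replaced by a Poisson process, at a cost of $O(m\delta^3T_1^2)=o(1/m)$ in the mean capped gain.

Extend this Poisson process to all positive lags. At each time, the runs present have intensity $m/(2N)$, and a probe moving counter-clockwise explores new lags at speed $2$. Its direction is thus a two-state Markov chain, which turns clockwise at rate $m/N$ and turns back at rate $r$. Its mean gain is
$$\frac{2rT_1}{r+m/N}+O(1/m).$$
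The gain has second moment $O(T_1^2/m^2)$, so capping it at $\delta$ changes the mean by $O(T_1^2/(m^2\delta))=O(\ell^3/m)$. Hence $\Gamma=2rN\ell^4/m+O(\ell^3/m)$, and (\ref{probe}) completes the proof.
\end{proof}

\subsection{The discrete circle}

\begin{proof}[Proof of Theorem~\ref{thm:D}]
We show that the two models have the same limit. A walker has asymptotic variance $\sigma^2=(1-\epsilon)/\epsilon$ per unit time in the discrete model, and $\sigma^2=v^2/r$ in the continuous one. Measure space in units of $L$ and time in units of $L^2/\sigma^2$. By the invariance principle for two-state Markov chains, as $N\to\infty$ or $\alpha\to\infty$ respectively, the equilibrium walkers converge to independent standard Brownian motions started uniformly on a circle of length one. By (c), the rank now increases at mean rate $\tilde\lambda=msL/\sigma^2$.

Label the copies so that $x_0(0)\le0<x_1(0)$, and let $K_t$ follow the rank rule from $0$. By (a), the rank of a stationary message can be kept between $K_t$ and $K_t+m$. Hence, for fixed $t$,
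\begin{equation}\label{sandwich}
|EK_t-\tilde\lambda t|\le m+o(1),
\end{equation}
where the $o(1)$ accounts for rounding $t$ in the discrete model.

Let $\tau_k$ be the time at which the rank reaches $k$. In both models it is the same functional of the paths. For Brownian paths, almost surely, no two pairs of walkers meet simultaneously and no pair meets at time $0$ or $t$. By the strong Markov property, the pair meeting at $\tau_k$ changes order immediately afterwards. By induction on $k$, each $\tau_k$ is therefore continuous at almost every Brownian path, for locally uniform convergence. So $K_t$ converges in law to its Brownian counterpart $K^B_t$.

Between $\tau_{jm}$ and $\tau_{(j+1)m}$ every gap closes, including one whose length at time $\tau_{jm}$ is at least $1/m$. Some walker must therefore move a distance of at least $1/(2m)$. By the invariance principle there is a $t_0>0$ such that this takes longer than $t_0$ with conditional probability at least $1/2$, uniformly in the past, for all large $N$ or $\alpha$. Thus $K_t$ has uniformly geometric tails, and $EK_t\to EK^B_t<\infty$.

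In the continuous model, $\tilde\lambda\to m\kappa_m$ by Theorem~\ref{thm:C}$(ii)$. Using (\ref{sandwich}) for both models, we conclude that in the discrete model $\limsup|\tilde\lambda-m\kappa_m|\le2m/t$ for every $t>0$. Hence $2Ns\,\epsilon/(1-\epsilon)\to\kappa_m$.
\end{proof}

\appendix
\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:stat}}

Consider the laws of $(g,d,K\bmod m)$ whose $(g,d)$-marginal is uniform. Their densities, the vectors $p\ge0$ with $\sum_kp_k=1$, form a weakly compact convex subset of $L^2$. The transition operators commute, are bounded and linear on $L^2$, and preserve this set. The Markov--Kakutani theorem provides a stationary $p$.

Collisions occur at a finite mean rate. For $C^1$ functions $f_l$, stationarity and Dynkin's formula show that $\sum_l\av{p_l(\T+r\Sw)f_l}$, plus the mean rate at which collisions change $f_K(g,d)$, is zero. Functions supported in the interior give $\T p_l=r\Sw p_l$ in the sense of distributions, and so $p_l\in\mathcal W$.

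For general $f$, formula (\ref{green}) now turns the first term into $\sum_l\bd{p_l^-f_l^--p_l^+f_l^+}$. Near an interior point of a face, the incoming and outgoing values of each $f_l$ can be chosen independently. Hence $p_l^-\mu_k$ and $p_l^+\mu_k$ are the mean rates of collisions in $C_k$ with the message in rank $l$ before and after the collision, respectively. The boundary conditions follow from the definition of an $\eta$-message.

In particular, the rank increases at mean rate $\eta\bd{a}$, which equals $ms_\eta/N$ by the argument in (c). An $\eta$-message never passes an ordinary message started in the same rank. The latter has speed $s$ from every initial state, so $s_\eta\le s_1=s$ by bounded convergence.\qed

\subsection{Proof of Lemma~\ref{lem:tri}}

Write $W=\omega g+V$, so that $V_k=0$ on $F_k$ and $\sum_kV_k=0$. Smooth vectors are $H^1$-dense among such $V$. Indeed, $V=\sum_lg_lV$, so by symmetry it is enough to treat a $V$ all of whose components vanish on $F_3$. Then approximate $V_1$ and $V_2$ by smooth functions vanishing on $F_1\cup F_3$ and on $F_2\cup F_3$, respectively, and take minus their sum as the third component. Both expressions in the lemma are continuous in $H^1$, so we may assume that $V$ is smooth.

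Let $W^t=\omega g+tV$. By Stokes' theorem,
$$\frac d{dt}\int_\Delta\nabla W_1^t\wedge\nabla W_2^t=\oint_{\partial\Delta}\big(V_1\,dW_2^t-V_2\,dW_1^t\big).$$
On $F_1$ both $V_1$ and $dW^t_1$ vanish, and similarly on $F_2$. On $F_3$ we have $V_1=-V_2$ and $dW_1^t=-dW_2^t$. So the integrand is zero, which proves the first formula.

Let $\mathbf t$ be the unit tangent to $\partial\Delta$. Again by Stokes' theorem,
$$\sum_k\int_\Delta e_{k-1}\wedge\nabla V_k=-\oint_{\partial\Delta}\sum_kV_k\,e_{k-1}\cdot\mathbf t.$$
On $F_l$ we have $V_l=0$, $V_{l+1}=-V_{l+2}$ and $(e_{l+1}-e_l)\cdot\mathbf t=\nabla g_l\cdot\mathbf t=0$, so this integrand vanishes too. What remains is $\omega\sum_ke_{k-1}\wedge\nabla g_k$. Its three terms are equal by rotational symmetry. The vectors $e_{k-1}$ and $\nabla g_k$ are perpendicular, with lengths $\sqrt{2/3}$ and $\sqrt2$. The absolute value of the sum is therefore $2\sqrt3\,|\omega|$.\qed

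\end{document}
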